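\documentclass[twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{prf}{\par\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}

\begin{document}

\title{On Differentially Private Subset Retrieval:\\ A Short Proof of the Privacy--Accuracy Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the task of reporting which $d$ out of $n$ individuals are infected, with at most $\beta$ false positives and $\beta$ false negatives, subject to differential privacy. Gonen, Langberg, and Sprintson proved nearly matching lower and upper bounds on the privacy parameter $\delta$ for this task. Their lower bound rests on a layered counting argument followed by two reductions.

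We give a short, self-contained proof of their theorem. The lower bound comes from exchanging a random infected individual for a random healthy one and asking whether the former appears in the output. The argument treats all parameters and all output sizes at once, and it does not need the original hypothesis $\beta^2\le n$. We also recover their results on input-independent noise and on private group testing.
\end{abstract}

\section{Introduction}

A useful report on an outbreak must be correct about most people. A private report must leave doubt about each of them. Gonen, Langberg, and Sprintson~\cite{GLS} quantified the conflict between these two demands in the language of \emph{differential privacy}~\cite{DMNS,DKMMN}. In this paper we show that their lower bound is already forced by what the report says about one randomly chosen person.

\textbf{Differentially Private Subset Retrieval (DPSR).}
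In a population $V$, the infected individuals form a set $e$ of known size. A database holding $e$ releases a random set $\cA(e)$. The released set should contain few mistakes, and its distribution should change little when an infected individual and a healthy one trade places. In the variant DPSR-I, the database may only add to $e$ a random set drawn independently of $e$.

\textbf{Differentially-Private Group Testing.}
Here a lab learns about $e$ through noisy tests on pools of specimens. The test outcomes must be private and must still allow the lab to recover $e$ approximately.

\textbf{Contribution.}
We give a simpler proof of the main theorem of~\cite{GLS}, stated below as Theorem~\ref{the:main}. Nearly all of the work in the original proof goes into the lower bound. There, the privacy condition is applied to an event with one layer for each distance up to $\beta$, and the resulting inequalities are summed over all neighboring inputs. Evaluating the sum takes two intersection counts, a sign analysis that uses $\beta^2\le n$, and a separate case for $\beta=1$. Two reductions then extend the bound to general parameters and to outputs of arbitrary size.

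We keep the average over neighboring inputs but change the event to ``individual $x$ is in the output.'' The accuracy condition bounds the probability of this event directly, so the counts, the case analysis, both reductions, and the hypothesis $\beta^2\le n$ all become unnecessary. For the upper bound we follow the argument of~\cite{GLS}, reading its ratio of binomial coefficients as the probability of two independent events. The other two theorems of~\cite{GLS} then take a few lines each.

\textbf{Related work.}
The proof in~\cite{GLS} is the only earlier proof of the theorem that we know of. The ideas we use in its place are familiar from other settings. Wasserman and Zhou~\cite{WZ} and Kairouz et al.~\cite{KOV} interpret differential privacy as a constraint on the two error probabilities of a hypothesis test. Yeom et al.~\cite[Thm.~1]{YGFJ} bound the advantage of a membership-inference attack on an $\eps$-private learner by $\ee^{\eps}-1$, by resampling a random entry of an i.i.d.\ training set. Our lower bound adapts that argument to a uniformly random subset of fixed size. Patel et al.~\cite[Thm.~1.3]{PPSY} show that an $(\eps,\delta)$-private representation of a set has error probability at least $(1-\delta)/(\ee^{\eps}+1)$ on membership queries. Their model guarantees accuracy for each element separately, whereas DPSR limits only the number of mistakes. What we add is the observation that membership testing yields the full lower bound of~\cite{GLS}. None of the cited results is assumed in our proofs.

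\section{Model and Statement of Results}\label{sec:model}

Let $|V|=n$, let $1\le d\le n-1$, and let $E$ be the family of $d$-element subsets of $V$. Throughout, $\beta$ is a nonnegative integer and $\eps_1,\eps_2,\delta\ge0$. For $s,t\subseteq V$, put
$$
\dist(s,t)=\max\{|s\setminus t|,\,|t\setminus s|\}.
$$
We call $e,e'\in E$ \emph{neighbors} if $\dist(e,e')=1$. In that case $e'$ is obtained from $e$ by removing one element $x\in e$ and adding one element $y\notin e$, and we write $e'=e-x+y$.

\begin{definition}[\cite{GLS}]\label{def:dp}
A randomized algorithm $\cA:E\to2^V$ is \emph{$(\eps_1,\eps_2,\delta,\beta)_{n,d}$ differentially private} if it has the following two properties.
\begin{itemize}
\item[(i)] (accuracy) For every $e\in E$,
$$\Pr[\dist(\cA(e),e)\le\beta]\ge1-\eps_1.$$
\item[(ii)] (privacy) For all neighbors $e,e'$ and all $S\subseteq2^V$,
$$\Pr[\cA(e)\in S]\le \ee^{\eps_2}\Pr[\cA(e')\in S]+\delta.$$
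\end{itemize}
\end{definition}

The main result is the following, where $a_+=\max\{a,0\}$.

\begin{theorem}\label{the:main}
Every $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ differentially private algorithm satisfies
\begin{equation}\label{eq:lower}
\delta\ge1-\frac{\beta}{d}-\frac{\beta}{n-d}-2\eps_1-(\ee^{\eps_2}-1).
\end{equation}
In the other direction, there is a $(0,0,\delta,\beta)_{n,d}$ differentially private algorithm with
\begin{equation}\label{eq:upper}
\delta=\left(1-\frac{\beta}{d}\right)_{\!+}\left(1-\frac{\beta}{n-d}\right)_{\!+}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:lower} is exactly the bound proved in~\cite[Thm.~1]{GLS} for $\beta^2\le n$, because
$$
\frac{(d-\beta)(n-d-\beta)-\beta^2}{d(n-d)}=1-\frac{\beta}{d}-\frac{\beta}{n-d}.
$$
In~\cite{GLS}, formula~\eqref{eq:upper} is written without positive parts. They matter only when $\beta>\min\{d,n-d\}$, where~\eqref{eq:upper} gives the best possible value, $\delta=0$.

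We prove Theorem~\ref{the:main} in Section~\ref{sec:proof1}. The value~\eqref{eq:upper} is achieved by Algorithm~$\cA_1$, which on input $e$ outputs a uniformly random member of
$$
\Ball(e)=\{s\in E:\dist(s,e)\le\beta\}.
$$
This is the algorithm analyzed in~\cite{GLS}.\footnote{The description of $\cA_1$ in~\cite{GLS} has distance equal to $\beta$, but the calculation there is for the ball. The distinction matters: for $n=2$ and $d=\beta=1$, the unique set at distance $\beta$ reveals the input.}

An algorithm is a \emph{DPSR-I algorithm} if $\cA(e)=e\cup B$ for a random set $B\subseteq V$ whose distribution does not depend on $e$. Algorithm~$\cA_2$, also from~\cite{GLS}, takes $B$ to be a uniformly random $\beta$-element subset of $V$.

\begin{theorem}\label{the:indep}
Every $(0,\eps_2,\delta,\beta)_{n,d}$ differentially private DPSR-I algorithm satisfies
\begin{equation}\label{eq:lowerI}
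\delta\ge1-\frac{\beta}{n-d}-(\ee^{\eps_2}-1).
\end{equation}
For $\beta\le n$, Algorithm $\cA_2$ is $(0,0,1-\beta/n,\beta)_{n,d}$ differentially private.
\end{theorem}

In~\cite[Thm.~2]{GLS}, inequality~\eqref{eq:lowerI} is proved for $d+\beta<n$, and $\delta=1-\frac{\beta-1}{n-d}$ is achieved for $2d\beta^2<n$. The last condition implies $d\beta\le n$, which is equivalent to $1-\frac{\beta}{n}\le1-\frac{\beta-1}{n-d}$. Thus Theorem~\ref{the:indep} contains that result. We prove it in Section~\ref{sec:proof2} and turn to group testing in Section~\ref{sec:gt}.

\section{Proof of Theorem~\ref{the:main}}\label{sec:proof1}

\subsection{Upper bound on $\delta$}

\begin{lem}[Upper bound of Theorem~\ref{the:main}]\label{lem:upper}
Algorithm $\cA_1$ is $(0,0,\delta,\beta)_{n,d}$ differentially private with $\delta$ as in~\eqref{eq:upper}.
\end{lem}

\begin{prf}
Accuracy holds by construction. If $\beta\ge\min\{d,n-d\}$, then every ball equals $E$, and privacy holds with $\delta=0$. Otherwise, fix neighbors $e$ and $e'=e-x+y$. Their balls have the same size by symmetry, so a set lying in both is equally likely under the two inputs. Hence, for every $S$,
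\begin{multline*}
\Pr[\cA_1(e)\in S]-\Pr[\cA_1(e')\in S]\\
\le\Pr[\cA_1(e)\notin\Ball(e')].
\end{multline*}
Write $s=\cA_1(e)$. Since $\dist(s,t)=d-|s\cap t|$ for $t\in E$,
$$
\dist(s,e')=\dist(s,e)+\mathbf{1}[x\in s]-\mathbf{1}[y\in s].
$$
So $s\notin\Ball(e')$ requires $\dist(s,e)=\beta$, $x\in s$, and $y\notin s$. Conditioned on $\dist(s,e)=\beta$, the set $s$ arises from $e$ by removing a uniform $\beta$-subset of $e$ and independently adding a uniform $\beta$-subset of $V\setminus e$. The conditional probability that $x$ is not removed and $y$ is not added is $(1-\frac{\beta}{d})(1-\frac{\beta}{n-d})=\delta$. Therefore $\Pr[s\notin\Ball(e')]\le\delta$.
\end{prf}

\subsection{Lower bound on $\delta$}

\begin{lem}[Lower bound of Theorem~\ref{the:main}]\label{lem:lower}
Every $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ differentially private algorithm $\cA$ satisfies~\eqref{eq:lower}.
\end{lem}

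\begin{prf}
Independently of the randomness of $\cA$, choose an ordered pair of neighbors $(e,e')$ uniformly at random, and write $e'=e-x+y$. A set in $E$ has exactly one neighbor for each choice of an element to remove and an element to add. So given $e$, the element $x$ is uniform in $e$, and given $e'$, it is uniform in $V\setminus e'$.

Except with probability at most $\eps_1$, the set $\cA(e)$ omits at most $\beta$ of the $d$ elements of $e$. Given $e$, this set is independent of $x$. Hence
\begin{equation}\label{eq:p}
p:=\Pr[x\in\cA(e)]\ge1-\eps_1-\frac{\beta}{d}.
\end{equation}
Likewise, except with probability at most $\eps_1$, the set $\cA(e')$ includes at most $\beta$ of the $n-d$ elements of $V\setminus e'$. Given $e'$, this set is independent of $x$. Hence
\begin{equation}\label{eq:q}
q:=\Pr[x\in\cA(e')]\le\eps_1+\frac{\beta}{n-d}.
\end{equation}
For each fixed pair $(e,e')$, apply the privacy condition to $S=\{s\subseteq V:x\in s\}$. Averaging over the pair gives $p\le\ee^{\eps_2}q+\delta$. Since $q\le1$,
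\begin{equation}\label{eq:pq}
\delta\ge p-\ee^{\eps_2}q\ge p-q-(\ee^{\eps_2}-1).
\end{equation}
Substituting~\eqref{eq:p} and~\eqref{eq:q} yields~\eqref{eq:lower}.
\end{prf}

This completes the proof of Theorem~\ref{the:main}. Stopping at the first inequality in~\eqref{eq:pq} also gives
$$
\delta\ge1-\eps_1-\frac{\beta}{d}-\ee^{\eps_2}\left(\eps_1+\frac{\beta}{n-d}\right).
$$
This bound can remain positive for $\eps_2\ge\ln2$, where~\eqref{eq:lower} is vacuous.

\section{Proof of Theorem~\ref{the:indep}}\label{sec:proof2}

\subsection{Upper bound on $\delta$}

\begin{lem}[Upper bound of Theorem~\ref{the:indep}]\label{lem:upperI}
For $\beta\le n$, Algorithm $\cA_2$ is $(0,0,1-\beta/n,\beta)_{n,d}$ differentially private.
\end{lem}

\begin{prf}
Accuracy holds because $|B|=\beta$. Fix neighbors $e$ and $e'=e-x+y$, and let $\tau$ be the transposition of $x$ and $y$. Run $\cA_2$ on $e$ with noise $B$, and on $e'$ with noise $\tau(B)$, which has the same distribution. If $y\in B$, then $e\cup B$ contains both $x$ and $y$, so
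$$
e\cup B=\tau(e\cup B)=e'\cup\tau(B).
$$
The two outputs thus differ with probability at most $\Pr[y\notin B]=1-\beta/n$. This bounds the difference between their probabilities of lying in any $S$.
\end{prf}

\subsection{Lower bound on $\delta$}

\begin{lem}[Lower bound of Theorem~\ref{the:indep}]
Every $(0,\eps_2,\delta,\beta)_{n,d}$ differentially private DPSR-I algorithm $\cA$ satisfies~\eqref{eq:lowerI}.
\end{lem}

\begin{prf}
Since $\cA(e)\supseteq e$, we have $p=1$ in the proof of Lemma~\ref{lem:lower}. Now apply~\eqref{eq:q} and~\eqref{eq:pq} with $\eps_1=0$.
\end{prf}

\section{Group Testing with Differential Privacy}\label{sec:gt}

In the model of~\cite{GLS}, a group testing scheme consists of a randomized testing function $\cT:E\to\{0,1\}^L$ and a decoder $\cD:\{0,1\}^L\to2^V$. Without noise, outcome $i$ records whether a fixed pool $T_i\subseteq V$ meets $e$. There are two ways to add noise.

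\textbf{Noise added before pooling.} The tests are run on $e\cup B$, where $B$ is a random set independent of $e$.

\textbf{Noise added after pooling.} Each outcome is forced to $0$, forced to $1$, or left alone. These random choices are independent of $e$ but may depend on one another. Forcing to $1$ exactly the outcomes of the pools that meet $B$ reproduces noise added before pooling.

\begin{definition}[\cite{GLS}]
A scheme $(\cT,\cD)$ is \emph{$(\eps_1,\eps_2,\delta,\beta)_{n,d}$ differentially private} if $\cD\circ\cT$ satisfies Definition~\ref{def:dp}(i) and $\cT$ satisfies Definition~\ref{def:dp}(ii), with $S$ ranging over subsets of $\{0,1\}^L$.
\end{definition}

The reduction used in~\cite{GLS} now gives the following result. By the comparisons in Section~\ref{sec:model}, it contains~\cite[Thm.~3]{GLS}.

\begin{theorem}
Every $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ differentially private scheme satisfies~\eqref{eq:lower}. For $\beta\le n$, each of the two noise models admits a $(0,0,1-\beta/n,\beta)_{n,d}$ differentially private scheme.
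\end{theorem}

\begin{prf}
The events $\cD(\cT(e))\in S$ and $\cT(e)\in\cD^{-1}(S)$ coincide. Hence $\cD\circ\cT$ satisfies Definition~\ref{def:dp}, and Lemma~\ref{lem:lower} applies.

For the second claim, choose pools whose noiseless outcomes determine every set of size at most $d+\beta$. (The $n$ singletons will do, as the statement does not restrict $L$.) Run the tests on $\cA_2(e)=e\cup B$ and let $\cD$ return this set, so that accuracy holds. The outcome vector is a fixed function of $\cA_2(e)$, so privacy follows from Lemma~\ref{lem:upperI} by taking preimages again. This scheme adds noise before pooling and hence belongs to both models.
\end{prf}

\section{Conclusion and Future Research}

The lower bound of Gonen, Langberg, and Sprintson follows from a single membership test. The term $\beta/d$ accounts for its false negatives, the term $\beta/(n-d)$ for its false positives, and $2\eps_1$ for a failure of accuracy on either input.

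The proof uses the family $E$ only to supply a random pair of neighbors $e$ and $e'=e-x+y$ in which $x$ is uniform in $e$ given $e$, and uniform in $V\setminus e'$ given $e'$. The bound therefore holds for any subfamily of $E$ that supports such a pair. It would be interesting to find the right bound for the general hypergraphs of possible infected sets proposed in~\cite{GLS}, where no such pair need exist.

\end{document}
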